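# The Exact Price of Collinearity in First-order Clustered Reduced-rank Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clustered reduced-rank learning (CRL) merges $p$ features into $q$ groups while fitting a rank-$r$ model. Its global optimum pays order $\sigma^2p\log q$ in prediction error for the unknown groups, on every design. The guarantees for its algorithm need a well-conditioned design. We determine how far those guarantees can be improved. Consider all procedures that access the design through $o(p)$ adaptive matrix–vector products or linear solves, with unlimited computation in between. For every spectrum bounded away from zero and infinity, their minimax risk is asymptotic to $(1+\sqrt{\mathrm{VIF}})\,\sigma^2p\log q$, where VIF is the mean variance inflation factor. Here $p\to\infty$ first, and then $q\to\infty$ with $r/\log q\to\infty$. Unrestricted estimators achieve $2\sigma^2p\log q$, so every non-flat spectrum produces a gap. For rank-deficient designs, with $q$ a sufficiently large power of $r$, these procedures gain nothing from grouping in the worst case. The lower bounds use no complexity assumption. A convex program attains the matching upper bound.

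## 1 Introduction

Feature grouping is an alternative to variable selection when many predictors matter. We work with the multivariate regression model

$$Y=XB^*+E,\qquad X\in\mathbb R^{n\times p},\quad B^*\in\mathbb R^{p\times m},$$

where $E$ has independent $N(0,\sigma^2)$ entries. The coefficient matrix belongs to

$$\mathcal S(q,r)=\{B:\ B\text{ has at most }q\text{ distinct rows},\ \operatorname{rank}(B)\le r\}.$$

She, Shen and Zhang (2022) introduced CRL, which minimizes the loss over this class. Their Theorem 3 bounds the prediction error of a global minimizer by a constant times $\sigma^2\{(q+m)r+p\log q\}$, for any $X$. When $p$ is large and $\log q\ll r$, this is far below the order $\sigma^2pr$ of reduced rank regression on a full-rank design (Bunea et al., 2011).

Their algorithm alternates gradient steps with clustering steps, as does the earlier method of Roulet et al. (2015). Its guarantees are more restrictive. The convergence result and the restricted eigenvalue condition for its fixed points (their Theorems 4 and 2) together ask that the restricted condition number of $X^TX$ be below 2. It is natural to ask whether a better initialization, step size or clustering routine could recover the design-free bound.

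We show that none can, and we compute the loss. The relevant quantity is

$$\mathrm{VIF}(X)=\frac{\operatorname{tr}(X^TX)}{p}\cdot\frac{\operatorname{tr}\{(X^TX)^{-1}\}}{p}\ \ge 1 .$$

For standardized predictors, this is the average of the classical variance inflation factors. The smallest worst-case risk available to gradient-type methods turns out to be

$$\big(1+\sqrt{\mathrm{VIF}}\big)\,\sigma^2p\log q. \tag{1}$$

As an illustration, take all designs with the limiting spectrum of an $n\times p$ Gaussian matrix. If $n>p$, the factor in (1) is $1+(1-p/n)^{-1/2}$. At $n=2p$ it equals $2.41$, although $X^TX$ has condition number about $34$. The factor diverges as $n/p\downarrow1$, and for $n<p$ the benefit of grouping can vanish altogether.

The paper makes three contributions.

- We prove the lower bound (1) for each spectrum separately. It allows $o(p)$ adaptive queries and arbitrary computation, and the output need not be clustered.
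- For rank-deficient designs we prove a lower bound of $(1-\epsilon)\sigma^2r\operatorname{rank}(X)$, the error of a rank-$r$ fit that ignores the groups.
- We attain (1), including its constant, by a convex program that does not need to know $q$.

Section 2 defines the class of procedures and discusses related work. Section 3 states the lower and upper bounds, and Section 4 concludes. All proofs are in the appendix.

*Notation and symbols.* We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The column space of $M$ is $\operatorname{col}(M)$, and $P_{\mathcal V}$ is the orthogonal projection onto $\mathcal V$. The letter $C$ denotes absolute constants that may change from line to line. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ refer to $p\to\infty$ with $m,q,r$ fixed.

## 2 First-order Clustered Reduced Rank Regression

A *query* returns one of

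$$Xv,\qquad X^Tu,\qquad f(X^TX)v,$$

for a vector and a function $f$ chosen by the procedure. A *first-order procedure with budget $T$* knows $Y,\sigma,q,r$ and the singular values of $X$. It makes at most $T$ adaptive queries and outputs any $\hat B\in\mathbb R^{p\times m}$. It may randomize, and its computation is not restricted.

Let $\nu$ be a compactly supported law on $[0,\infty)$. Let $\mathcal X_p(\nu)$ be the set of $n\times p$ designs for which the eigenvalues of $(X^TX)^{1/2}$ are the lower $i/p$-quantiles of $\nu$, $1\le i\le p$. The sample size $n$ is any integer at least the resulting rank. Define

$$\mathcal R_p(T)=\inf_{\hat B}\ \sup_{X\in\mathcal X_p(\nu),\ B^*\in\mathcal S(q,r)}\ \frac{\mathbb E\|X\hat B-XB^*\|^2}{\sigma^2p},$$

where the infimum is over procedures with budget $T$. Put $\mathrm{VIF}(\nu)=\int x^2d\nu\int x^{-2}d\nu$.

**Remark 1. Scope of the model.** Algorithm 1 of She et al. (2022) uses $2m$ queries per gradient, and its reduced-rank initializer uses $2m$ more. Its Procrustes and K-means steps are free, even if solved exactly. The model also covers line searches, multiple starts, ridge solves and spectral preconditioning. It does not cover methods that read every entry of $X$. Since $p$ queries reveal $X$, the budget $o(p)$ below cannot be raised to $p$.

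**Remark 2. Related lower bounds.** The lower bounds of She et al. (2022) are information-theoretic and so cannot show a computational cost. For sparse regression, Zhang et al. (2014) proved a conditional lower bound for efficient estimators with sparse output. Lin et al. (2026) studied how the support size must grow with the restricted condition number. Kelner et al. (2024) and Buhai et al. (2024) used negatively spiked covariances to give low-degree evidence against efficient estimators with arbitrary output. Our hard designs share their idea of hiding the signal in the weak directions of $X$, which appears earlier in the quiet planting of Bandeira et al. (2020).

Sharp constants are known for boundedly many iterations on random designs (Celentano et al., 2020) and for separable convex penalties on rotationally invariant designs (Tan et al., 2026). There the design is independent of the signal. Adaptive matrix–vector lower bounds are known for eigenvectors and linear systems (Simchowitz et al., 2018; Braverman et al., 2020; Dereziński et al., 2026). From that literature we borrow the device of conditioning on the explored subspace and tracking its overlap with a planted object. None of these results determines a worst-case constant for a given spectrum.

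## 3 Minimax Analysis of First-order Procedures

### 3.1 Minimax lower bounds

**Theorem 1.** *Let $\nu$ have compact support in $(0,\infty)$, and let $\epsilon>0$. There is $A=A(\nu,\epsilon)$ such that, whenever $q\ge A$, $m\ge r\ge A\log q$ and $T_p=o(p)$,*

$$\liminf_{p\to\infty}\mathcal R_p(T_p)\ \ge\ (1-\epsilon)\big\{1+\sqrt{\mathrm{VIF}(\nu)}\big\}\log q .$$

The next result covers designs with more features than samples.

**Theorem 2.** *Let $\nu=(1-\beta)\delta_0+\beta\nu_+$, where $0<\beta<1$ and $\nu_+$ has compact support in $(0,\infty)$. Let $\epsilon>0$. There are an absolute constant $C_0$ and a number $A=A(\nu,\epsilon)$ such that, whenever $m\ge r\ge A$, $q\ge r^{C_0}$ and $T_p=o(p)$,*

$$\liminf_{p\to\infty}\mathcal R_p(T_p)\ \ge\ (1-\epsilon)\beta r .$$

When $m=r$, ordinary least squares has normalized risk tending to $\beta r$, so Theorem 2 is sharp. For $q\asymp r^{C_0}$, the global CRL estimator is better by a factor of order $r/\log r$.

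Here is an informal account of the constant in Theorem 1. Give $B^*$ a Gaussian prior whose covariance is a function of $X^TX$. Let $\theta(x)$ be the Bayes shrinkage factor at singular value $x$, so that the normalized Bayes risk is $r\int\theta\,d\nu$. For small $\theta$, a row of the posterior mean observes the matching row of $B^*$ at signal-to-noise ratio

$$s\approx\int\theta^2x^{-2}d\nu\Big/\int\theta x^{-2}d\nu .$$

As long as $rs/2<\log q$, one such row cannot distinguish the Gaussian prior from a suitable $q$-point prior. Maximizing the risk under this constraint gives (1). The proof shows that adaptive queries cannot exploit the discreteness of the prior either.

### 3.2 Upper error bounds

Suppose $\Sigma=X^TX$ is invertible, and set

$$B_{\rm ols}=\Sigma^{-1}X^TY,\qquad \rho=\Big(\frac{\operatorname{tr}\Sigma}{\operatorname{tr}\Sigma^{-1}}\Big)^{1/2},\qquad \Omega=(\Sigma+\rho I)^2\Sigma^{-1}.$$

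We first estimate $\omega_j=\Omega_{jj}^{1/2}$ with $k$ queries. Draw a standard Gaussian matrix $G_0\in\mathbb R^{p\times k}$. Let $\hat\omega_j$ be the norm of row $j$ of $k^{-1/2}\Omega^{1/2}G_0$, truncated at $\|\Omega\|_2^{1/2}$ and rounded down to a multiple of $1/k$.

Next draw independent $g_1,\dots,g_p\sim N(0,I_m)$. For a matrix $B$ with rows $b_j$, define

$$J(B)=\max_{\varpi}\sum_{j=1}^p\hat\omega_j\langle b_j,g_{\varpi(j)}\rangle,$$

where $\varpi$ ranges over permutations satisfying $\hat\omega_{\varpi(j)}=\hat\omega_j$ for all $j$. The estimator is

$$\hat B=\operatorname*{argmin}_B\ \tfrac12\|Y-XB\|^2+\tfrac\rho2\|B-B_{\rm ols}\|^2+\sigma J(B). \tag{2}$$

The convex function $J$ is an empirical maximal-correlation functional (Ekeland et al., 2012). It is a multivariate relative of the sorted penalty of Bogdan et al. (2015).

**Theorem 3.** *Fix $m,q$ and $0<a\le b$. Let $k\to\infty$ with $k=o(p)$. Uniformly over designs whose $p$ singular values lie in $[a,b]$ and over $B^*$ with at most $q$ distinct rows,*

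$$\mathbb E\|X\hat B-XB^*\|^2\le\sigma^2p\Big[\big\{1+\sqrt{\mathrm{VIF}(X)}\big\}\log q+o(1)\Big].$$

*The same bound holds for the $k$th proximal gradient iterate for (2), started at $B_{\rm ols}$. That iterate uses $O(mk)$ queries and solves $k$ convex quadratic programs with at most $p^2$ variables each.*

For comparison, we record what is possible with full access to the design.

**Proposition 1.** *For every $X$ with $p\ge2$, some estimator has prediction risk at most $\frac{p}{p-1}\sigma^2(2p\log q+qm\log p)$ throughout $\mathcal S(q,r)$.*

Theorems 1 and 3 combine to give the exact constant.

**Corollary 1.** *Let $\nu$ have compact support in $(0,\infty)$, and let $T_p\to\infty$ with $T_p=o(p)$. As $q\to\infty$ and $r/\log q\to\infty$, with $m\ge r$, both $\liminf_p\mathcal R_p(T_p)$ and $\limsup_p\mathcal R_p(T_p)$ are asymptotic to $\{1+\sqrt{\mathrm{VIF}(\nu)}\}\log q$.*

**Remark 3. Error rate comparison.** The constant exceeds the unrestricted value 2 unless $\nu$ is a point mass. A gap is therefore present even when the condition number is below 2. If $\nu$ is supported in $[1,\varkappa]$, the Kantorovich inequality gives

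$$1+\sqrt{\mathrm{VIF}(\nu)}\le\frac{(1+\varkappa)^2}{2\varkappa},$$

with equality for equal masses at the endpoints. The condition number can nevertheless be misleading. The law $(1-t)\delta_1+t\delta_{\sqrt t}$ has $\mathrm{VIF}\le2$ for every $t\in(0,1)$, while its condition number diverges as $t\to0$.

**Remark 4. Number of iterations.** A budget that diverges arbitrarily slowly already attains (1). Further iterations bring no leading-order improvement until their number is proportional to $p$.

## 4 Conclusions

For first-order procedures, the cost of finding feature groups depends on the spectrum through one number, the mean variance inflation factor. Bounded collinearity of any size costs only the factor in (1), and that factor cannot be lowered. On rank-deficient designs the gain from grouping can be lost entirely.

The results have limits. The lower bounds concern the query model, and we do not prove them for all polynomial-time algorithms. They use designs that depend on $B^*$, as a worst-case risk allows. The constant in (1) is identified only when $p$ grows first and $\log q=o(r)$. Finally, the solution of (2) need not have exactly $q$ distinct rows. We leave open whether an exactly grouped output can attain (1).

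## Appendix A. Technical Details

By scaling, we take $\sigma=1$. We write $\varphi_G$ for the density of a matrix with $r$ independent $N(0,G)$ columns. When $G=gI$ we write $\varphi_g$, and we use the same symbol for a single row.

### A.1 A finite prior that imitates a Gaussian

Given $s>0$ and a law $\Pi$ on $\mathbb R^r$, define the *row model*

$$b\sim\Pi,\qquad z\mid b\sim N\Big(\frac{s}{1+s}b,\ \frac{s}{1+s}I\Big),\qquad \xi=b-z .$$

The conditional density of $z$ is $\kappa(z|b)=\varphi_s(z)\varphi_1(\xi)/\varphi_{1+s}(b)$. If $\Pi=N(0,(1+s)I)$, then $\xi\sim N(0,I)$ is independent of $z$. We measure the departure from this case by

$$\Delta(z)=\|\mathbb E(\xi|z)\|^2+\|\operatorname{Cov}(\xi|z)-I\|_2,\qquad \delta(\Pi)=\mathbb E\Delta(z).$$

The next lemma adapts the soft-covering argument (Wyner, 1975; Cuff, 2013) to posterior moments.

**Lemma A.1.** *Let $0<\epsilon\le1/4$. Let $N\ge36r^2$ be an integer with $\log N\le r$ and $\frac r2\log(1+s)\le(1-2\epsilon)\log N$. There is a law $\Pi$ with at most $2N$ atoms, all of norm at most $C\sqrt r$, such that*

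$$\mathbb Ebb^T=(1+s)I,\qquad \delta(\Pi)\le Cr^2N^{-\epsilon^2/16}.$$

*Proof.* Put $\psi=(\xi,\ \xi\xi^T-I)$ and

$$D(\Pi)=\mathbb E\|\mathbb E(\psi|z)\|=\int\Big\|\int\psi\,\kappa(z|b)\,\Pi(db)\Big\|\,dz .$$

The functional $D$ is convex in $\Pi$. For the Gaussian prior, the inner integral vanishes and $\mathbb E\|\psi\|^2\le3r^2$.

Let $\imath=\log\{\kappa(z|b)/\varphi_s(z)\}$ and $I_0=\frac r2\log(1+s)$. Under the Gaussian prior,

$$\imath-I_0=\tfrac12\{\|b\|^2/(1+s)-\|\xi\|^2\}$$

is a sum of $r$ independent copies of $\{s/(1+s)\}^{1/2}G_1G_2$, with $G_1,G_2$ independent standard normals. Hence, for $0\le t\le1$,

$$\mathbb Ee^{t(\imath-I_0)}=\Big(1-\frac{t^2s}{1+s}\Big)^{-r/2}\le e^{t^2I_0}\le N^{t^2}.$$

Taking $t=\epsilon/2$ shows that $\mathcal E=\{\imath>(1-\epsilon)\log N\}$ has probability at most $N^{-\epsilon^2/4}$.

Let $\hat\Pi$ be the empirical law of $N$ draws from the Gaussian prior. Split $\psi=\psi1_{\mathcal E}+\psi1_{\mathcal E^c}$, and center each part of the inner integral at its expectation. The first part contributes at most $2\mathbb E\|\psi\|1_{\mathcal E}\le2\sqrt3\,rN^{-\epsilon^2/8}$ to $\mathbb ED(\hat\Pi)$. On $\mathcal E^c$ we have $\kappa\le N^{1-\epsilon}\varphi_s$. A variance bound and the Cauchy–Schwarz inequality then bound the second part by

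$$\int\big\{N^{-\epsilon}\varphi_s(z)\,\mathbb E_b[\|\psi\|^2\kappa(z|b)]\big\}^{1/2}dz\le\sqrt3\,rN^{-\epsilon/2}.$$

Let $\hat M$ be the second moment matrix of $\hat\Pi$, and put $t_0=6r/\sqrt N\le1$. We have $\mathbb E\|\hat M/(1+s)-I\|^2\le2r^2/N$ and $1+s\le e^2$. By Markov's inequality and a Gaussian tail bound, some realization has all atoms of norm at most $C\sqrt r$ and satisfies

$$D(\hat\Pi)\le24rN^{-\epsilon^2/8},\qquad \|\hat M/(1+s)-I\|\le t_0 .$$

The matrix $M'=(1+s)I+\frac{1-t_0}{t_0}\{(1+s)I-\hat M\}$ lies between $0$ and $2(1+s)I$. Let $\Pi'$ be uniform on the columns of $(rM')^{1/2}$, and set $\Pi=(1-t_0)\hat\Pi+t_0\Pi'$. This law has the required support and second moment. Since $D(\Pi')\le Cr$, convexity gives $D(\Pi)\le Cr^2N^{-\epsilon^2/8}$.

Finally, $\Delta(z)\le2\|\mathbb E(\xi|z)\|^2+\|\mathbb E(\psi|z)\|$, and

$$\mathbb E\|\mathbb E(\xi|z)\|^2\le\{D(\Pi)\,\mathbb E\|\xi\|^3\}^{1/2},\qquad \mathbb E\|\xi\|^3\le Cr^{3/2}.$$

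These inequalities give the bound on $\delta(\Pi)$. ∎

### A.2 The planted model

Fix positive weights $w_1,\dots,w_L$ summing to one, and put $w_*=\min_\ell w_\ell$. Let $\mu$ be the uniform law on orthogonal decompositions $\mathsf P=(P_1,\dots,P_L)$ of $\mathbb R^p$ with ranks $p_\ell=w_\ell p+o(p)$. Fix $h_\ell,s_\ell>0$ with $\sum w_\ell h_\ell=1$, and set

$$s=\sum w_\ell s_\ell,\qquad H=\sum h_\ell P_\ell,\qquad S=\sum s_\ell P_\ell,\qquad \theta_\ell=\frac{s_\ell}{h_\ell+s_\ell}.$$

For $G=\sum g_\ell P_\ell$ with fixed $g_\ell>0$, write $f_G=\int\varphi_G\,d\mu$.

**Lemma A.2.** *Let $M\in\mathbb R^{p\times r}$ be a sequence with $M^TM/p\to\Gamma\succ0$. Then*

$$\log f_G(M)\le-\tfrac p2\log\det(2\pi e\Gamma)+o(p).$$

*If $\Gamma=(\sum w_\ell g_\ell)I$, then equality holds, and $M^TP_\ell M/p\to w_\ell g_\ell I$ in probability under the law $\varphi_G(M)\,d\mu/f_G(M)$.*

*Proof.* Let $\mathcal N=\{M':\|M'^TM'/p-\Gamma\|\le\epsilon_p\}$, where $\epsilon_p\to0$ slowly. The law with independent $N(0,\Gamma)$ rows gives $\mathcal N$ mass tending to one. Its density on $\mathcal N$ is $e^{o(p)}\det(2\pi e\Gamma)^{-p/2}$. Thus $\operatorname{vol}(\mathcal N)=e^{o(p)}\det(2\pi e\Gamma)^{p/2}$.

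By polar decomposition, each $M'\in\mathcal N$ has an orthogonal image within $o(\sqrt p)$ of $M$. A displacement of that size changes $\varphi_G$ by a factor $e^{o(p)}$, uniformly in $\mathsf P$. Invariance of $\mu$ therefore gives

$$f_G(M)\operatorname{vol}(\mathcal N)=e^{o(p)}\int_{\mathcal N}f_G .$$

The integral is at most one, and it tends to one in the special case.

For the last assertion, restrict the $\mu$-integral to $\{\|M^TP_\ell M/p-w_\ell g_\ell I\|>2\epsilon\}$. The same comparison bounds it by $e^{o(p)}/\operatorname{vol}(\mathcal N)$ times the probability of a deviation larger than $\epsilon$ for $M'\sim\varphi_G$. That probability is exponentially small in $p$. ∎

Because the lemma holds along all sequences, its first bound is uniform over compact sets of positive definite $\Gamma$.

Let $\Pi$ be finitely supported with $\mathbb Ebb^T=(1+s)I$. We define two laws of $(B,Z,\mathsf P)$ by their densities with respect to $\Pi^{\otimes p}\otimes dZ\otimes\mu$. With $\Xi=B-Z$, they are

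$$\mathbb P:\ \frac{\varphi_S(Z)\varphi_H(\Xi)}{f_{H+S}(B)},\qquad\qquad \mathbb Q:\ \frac{\varphi_s(Z)\varphi_1(\Xi)}{\varphi_{1+s}(B)}\cdot\frac{\varphi_S(Z)}{f_S(Z)} .$$

Under $\mathbb Q$, the rows of $(B,Z)$ are independent copies of the row model, and $\mathsf P$ is independent of $B$ given $Z$.

Under $\mathbb P$, the rows of $B$ are independent with law $\Pi$. Given $B$, the decomposition $\mathsf P$ has density $\varphi_{H+S}(B)/f_{H+S}(B)$. Moreover,

$$P_\ell Z=\theta_\ell P_\ell B+(\theta_\ell h_\ell)^{1/2}P_\ell E, \tag{A.1}$$

where $E$ is standard Gaussian and independent of $(B,\mathsf P)$. Thus $\mathbb P$ is an exact regression model:

$$Y^\circ:=\sum_\ell(\theta_\ell h_\ell)^{-1/2}P_\ell Z=\sum_\ell(\theta_\ell/h_\ell)^{1/2}P_\ell B+E. \tag{A.2}$$

The law of large numbers and Lemma A.2 give $B^TP_\ell B/p\to w_\ell(h_\ell+s_\ell)I$. Together with (A.1), this yields, in $\mathbb P$-probability,

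$$p^{-1}[Z,\Xi]^TP_\ell[Z,\Xi]\to w_\ell\operatorname{diag}(s_\ell I_r,\ h_\ell I_r). \tag{A.3}$$

### A.3 Adaptive queries

A *$\mathsf P$-query* at $v$ returns $(P_1v,\dots,P_Lv)$.

**Lemma A.3.** *There is $c_*>0$, depending only on $w_*$, with the following property. Suppose the atoms of $\Pi$ have norm at most $R$, and $\delta(\Pi)\le\eta^4/2$ for $\eta=c_*R^{-15}$. Let $\hat B$ be computed from $Z$, independent randomness and $o(p)$ adaptive $\mathsf P$-queries. Then, with $\mathbb P$-probability tending to one,*

$$\|P_\ell(\hat B-B)\|^2\ge w_\ell\,p\,(rh_\ell-r^{-15})\qquad\text{for every }\ell .$$

*Proof.* Note that $R^2\ge r\ge1$, and put $K=6/w_*$. Every smallness requirement on $\eta$ below is met by decreasing $c_*$.

*Step 1: The explored subspace.* Let the initial transcript $\mathcal T_0$ consist of the random seed and all the matrices $P_\ell Z$. Put $\mathcal V_0=\sum_\ell\operatorname{col}(P_\ell Z)$. After query $v_t$, extend the transcript to $\mathcal T_t$ and set

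$$\mathcal V_t=\mathcal V_{t-1}+\operatorname{span}(P_1v_t,\dots,P_Lv_t).$$

Each $P_\ell$ preserves $\mathcal V_t$ and is known on it. We may therefore assume that $v_t$ is a unit vector orthogonal to $\mathcal V_{t-1}$. After adding $r$ queries, we may also assume that $\operatorname{col}(\hat B)\subset\mathcal V_k$, where $k=o(p)$ is the total number of queries.

Apply Gram–Schmidt to $(v_t,P_1v_t,\dots,P_{L-1}v_t)$, and let $N_t$ contain the last $L-1$ resulting vectors. Write

$$V_t=[v_1,\dots,v_t],\qquad W_t=[N_1,\dots,N_t].$$

Their columns form an orthonormal basis of $\mathcal V_t\ominus\mathcal V_0$. Put $\Xi_t=P_{\mathcal V_t}\Xi$, $\Xi_t^\perp=\Xi-\Xi_t$ and $\mathcal F_t=\sigma(B,\mathcal T_t)$.

If $\mathsf P\sim\mu$ were independent of $(B,Z)$, invariance and induction would show that its restriction to $\mathcal V_t^\perp$ is uniform given $\mathcal F_t$. The factor $\varphi_S(Z)$ is $\mathcal T_0$-measurable, so the same holds under $\mathbb Q$. Under $\mathbb P$, the restriction has conditional density proportional to $\varphi_H(\Xi_t^\perp)$.

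Let $\tau$ be the first $t\le k$ with $\|V_t^T\Xi\|>\eta\sqrt p$, and let $\tau=k+1$ if there is none. We will show that $\mathbb P(\tau\le k)\to0$.

*Step 2: Behavior before time $\tau$.* By (A.3), there is a sequence $\epsilon_p\to0$ such that, with probability tending to one,

$$\Big\|\frac{B^TB}p-(1+s)I\Big\|+\Big\|\frac{Z^TZ}p-sI\Big\|+\Big\|\frac{\Xi^T\Xi}p-I\Big\|+\frac{\|\Xi_0\|^2}p\le\epsilon_p. \tag{A.4}$$

We claim that, with probability tending to one, every $t<\tau$ also satisfies

$$\langle v_i,Hv_i\rangle\le1+K\eta\ \ (i\le t),\qquad \|W_t^T\Xi\|\le K\eta\sqrt p, \tag{A.5}$$

$$\|W_t[\mathcal J,:]\|_2\le\eta^{1/3}\quad\text{for every set }\mathcal J\text{ of at most }\eta p\text{ rows}. \tag{A.6}$$

Let $\mathcal L_t=\mathcal V_{t-1}+\operatorname{col}(\Xi)$, and split $v_t=v_t'+v_t''$ along $\mathcal L_t\oplus\mathcal L_t^\perp$. Given $\mathcal F_{t-1}$, the $\mathbb P$-law of $\mathsf P$ is invariant under conjugation by orthogonal maps that fix $\mathcal L_t$ pointwise. Hence $(\|P_\ell v_t''\|,\ \Xi^TP_\ell v_t'')$ is distributed as if $v_t''$ had a uniform direction in $\mathcal L_t^\perp$, independent of $\mathsf P$.

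Since $\dim\mathcal L_t=o(p)$, concentration on the sphere gives

$$\big|\|P_\ell v_t''\|^2-w_\ell\|v_t''\|^2\big|\le\eta$$

except with exponentially small probability. Also, $\mathbb E[\|\Xi^TP_\ell v_t''\|^2\mid\mathcal F_{t-1}]\le2\|\Xi\|^2/p$. By a union bound and Markov's inequality, with probability tending to one the displayed bound holds for all $t,\ell$, and

$$\sum_{t,\ell}\|\Xi^TP_\ell v_t''\|^2\le\eta^2p .$$

We prove (A.5) by induction on this event. Suppose it holds at $t-1$ and that $t<\tau$. The projection of $\Xi$ onto $(\mathcal V_{t-1}+\operatorname{span}v_t)^\perp$ then has Gram matrix at least $pI/4$, and so does $\Xi_{t-1}^\perp$. Therefore

$$\|v_t'\|\le2\|\Xi^Tv_t\|/\sqrt p\le2\eta,\qquad \big|\|P_\ell v_t\|^2-w_\ell\big|\le6\eta .$$

As $\sum w_\ell h_\ell=1$, this gives the first part of (A.5). It also gives $\|P_\ell v_t\|^2\ge w_*/2$. Using $\|\Xi\|_2^2\le2p$, we obtain

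$$\|N_t^T\Xi\|^2\le\sum_\ell\frac{\|\Xi^TP_\ell v_t\|^2}{\|P_\ell v_t\|^2}\le\frac4{w_*}\Big(8\|\Xi^Tv_t\|^2+\sum_\ell\|\Xi^TP_\ell v_t''\|^2\Big).$$

Summing over the steps gives $\|W_t^T\Xi\|^2\le36\eta^2p/w_*$, which closes the induction.

For (A.6), split $N_t=N_t'+N_t''$ along $\mathcal L_t+\operatorname{span}v_t$ and its complement. The Gram bound gives $\|N_t'\|\le2\|N_t^T\Xi\|/\sqrt p$. The primed parts therefore contribute at most $2K\eta\le\eta^{1/3}/2$ to (A.6).

Given $\mathcal F_{t-1}$, the law of $N_t''$ is rotation invariant in a space of dimension at least $p/2$. So for a fixed unit vector $e$ and a fixed $a_t\in\mathbb R^{L-1}$,

$$\mathbb E\big[\exp(y\langle e,N_t''a_t\rangle)\mid\mathcal F_{t-1}\big]\le\exp(y^2\|a_t\|^2/p).$$

If $\sum\|a_t\|^2=1$, then $\sum_{t\le k}\langle e,N_t''a_t\rangle$ exceeds $\eta^{1/3}/4$ with probability at most $\exp(-p\eta^{2/3}/64)$. Take a union bound over $\mathcal J$ and over $1/4$-nets of the two unit spheres. It has at most $(9e/\eta)^{\eta p}9^{kL}$ terms, so the total probability tends to zero for small $\eta$. The double-primed parts thus contribute at most $\eta^{1/3}/2$, proving (A.6).

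*Step 3: The likelihood ratio.* By Step 1,

$$\frac{d\mathbb P}{d\mathbb Q}\Big|_{\mathcal F_t}=\frac{\varphi_{1+s}(B)}{f_{H+S}(B)}\cdot\frac{f_S(Z)}{\varphi_s(Z)}\cdot\frac{\varphi_H(\Xi_t)}{\varphi_1(\Xi_t)}\cdot\frac{f_H(\Xi_t^\perp)}{\varphi_1(\Xi_t^\perp)} .$$

The last two factors use densities on $\mathcal V_t$ and $\mathcal V_t^\perp$, respectively. Suppose that $t<\tau$ and that (A.4) and (A.5) hold. The first two factors are $e^{o(p)}$ by Lemma A.2.

For the fourth factor, let $\Gamma=(\Xi_t^\perp)^T\Xi_t^\perp/\dim\mathcal V_t^\perp$. Then $\|\Gamma-I\|\le2K^2\eta^2+o(1)$. Lemma A.2 bounds the logarithm of this factor by

$$\tfrac p2(\operatorname{tr}\Gamma-r-\log\det\Gamma)+o(p)\le\tfrac p2\|\Gamma-I\|^2+o(p)\le2K^4\eta^4p+o(p).$$

The logarithm of the third factor is $\frac12\langle\Xi_t,(I-H^{-1})\Xi_t\rangle+o(p)$. The space $\mathcal V_0$ contributes $o(p)$. Each space $\operatorname{col}[v_i,N_i]$ is $H$-invariant. For $y$ in it, Cauchy–Schwarz gives

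$$\langle y,H^{-1}y\rangle\ge\frac{\langle y,v_i\rangle^2}{\langle v_i,Hv_i\rangle}\ge(1-K\eta)\langle y,v_i\rangle^2 .$$

Combining these bounds, for large $p$,

$$\log\frac{d\mathbb P}{d\mathbb Q}\Big|_{\mathcal F_t}\le\tfrac12\|W_t^T\Xi\|^2+K\eta^3p. \tag{A.7}$$

At $t=0$ the same computation bounds the ratio by $e^{o(p)}$ on (A.4). Under $\mathbb Q$, the variables $\Delta(z_j)$ are independent, identically distributed and sub-exponential, with mean at most $\eta^4/2$. The inequality

$$\sum_j\Delta(z_j)\le\eta^4p \tag{A.8}$$

therefore fails with exponentially small $\mathbb Q$-probability. It follows that (A.8) holds with $\mathbb P$-probability tending to one.

*Step 4: A local Gaussian estimate.* Fix a transcript $\mathcal T_t$, $t<k$, that satisfies (A.6) and (A.8). Write $W=W_t$ and $V=V_{t+1}$. Both are determined by $\mathcal T_t$, and $W^TV=0$. Under $\mathbb Q$ the rows of $\Xi$ are conditionally independent, so

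$$\Lambda(U):=\log\mathbb E_{\mathbb Q}\big[e^{\langle U,\Xi\rangle}\mid\mathcal T_t\big]=\sum_j\Lambda_j(u_j),$$

where $u_j$ are the rows of $U$.

Each row of $\Xi$ lies conditionally in a ball of radius $R$. Hence $0\preceq\nabla^2\Lambda_j\preceq R^2I$, and $\nabla^2\Lambda_j$ is $2R^3$-Lipschitz. It follows that

$$\|\nabla\Lambda_j(u)-u\|\le\Delta(z_j)^{1/2}+\|u\|\min\{R^2,\ \Delta(z_j)+R^3\|u\|\}.$$

Let $U=WA_1$ with $\|A_1\|\le K\eta\sqrt p$. The set $\mathcal J$ of rows with $\Delta(z_j)>\eta$ or $\|u_j\|>\eta^{1/3}$ has size at most $(\eta^3+K^2\eta^{4/3})p\le\eta p$. On $\mathcal J$, use the first term of the minimum together with (A.6). Off $\mathcal J$, use the second term. This gives

$$\|\nabla\Lambda(U)-U\|\le\zeta:=4KR^3\eta^{4/3}\sqrt p .$$

Integrate this bound along the segment from $0$ to $U$, and then expand to second order in the direction $VA_2$. Since $\langle U,VA_2\rangle=0$,

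$$\Lambda(WA_1+VA_2)\le\tfrac12\|A_1\|^2+\zeta(\|A_1\|+\|A_2\|)+\tfrac12R^2\|A_2\|^2. \tag{A.9}$$

*Step 5: The stopping time is not reached.* Let $\mathcal B_t$ be the event that $\tau=t+1\le k$ and that (A.4), (A.5), (A.6) and (A.8) hold at $t$. This event belongs to $\mathcal F_t$. On it,

$$\tfrac12\|W^T\Xi\|^2\le\max_{A_1,A_2}\big\{\langle WA_1+VA_2,\Xi\rangle-\tfrac12\|A_1\|^2\big\}-\frac{\eta^2p}{R^2},$$

where the maximum is over $\|A_1\|\le K\eta\sqrt p$ and $\|A_2\|\le\eta\sqrt p/R^2$. Indeed, take $A_1=W^T\Xi$, and take $A_2$ of maximal norm in the direction of $V^T\Xi$.

The two balls have dimension $o(p)$, and the function being maximized is $O(\sqrt p)$-Lipschitz. Up to an error $o(p)$, we may replace them by a fixed net with $e^{o(p)}$ points. Apply (A.7), bound the maximum of exponentials by their sum, and use (A.9) at each point of the net. The result is

$$\log\mathbb P(\mathcal B_t)\le\eta^2p\Big(-\frac1{2R^2}+8K^2R^3\eta^{1/3}+K\eta\Big)+o(p)\le-\frac{\eta^2p}{4R^2},$$

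uniformly in $t$. The last inequality uses $\eta=c_*R^{-15}$. Summing over $t<k$ and using Steps 2 and 3 gives $\mathbb P(\tau\le k)\to0$.

Consequently $\|\Xi_k\|^2\le2K^2\eta^2p+o(p)$ with probability tending to one. The columns of $P_\ell(\hat B-Z)$ lie in $\mathcal V_k$, and $P_\ell$ commutes with $P_{\mathcal V_k}$. By (A.3),

$$\|P_\ell(\hat B-B)\|^2\ge\|P_\ell\Xi\|^2-\|\Xi_k\|^2\ge p\{w_\ell h_\ell r-2K^2\eta^2-o(1)\}.$$

Since $\eta^2\le c_*^2r^{-15}$, the lemma follows. ∎

### A.4 Minimax lower bounds

Fix a small $\epsilon>0$. Cover the positive part of the support of $\nu$ by finitely many disjoint bins $(x_\ell/(1+\epsilon),x_\ell]$, and keep those of positive mass $w_\ell$. If $\nu$ has an atom at zero, add a bin for it. Let $p_\ell$ count the quantiles of $\nu$ in bin $\ell$.

**Lemma A.4.** *Consider a planted model with these multiplicities and $r'\le r$ columns. Suppose that $\Pi$ has at most $q$ atoms and meets the hypothesis of Lemma A.3. Suppose also that, for some $\lambda>0$, every positive bin satisfies $\theta_\ell/h_\ell=\lambda x_\ell^2$ and $h_\ell\ge(r')^{-15}$. Then, for $T_p=o(p)$,*

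$$\liminf_p\mathcal R_p(T_p)\ge(1+\epsilon)^{-2}(r'-1)\sum_{\text{positive bins}}w_\ell\theta_\ell .$$

*Proof.* Given $\mathsf P$, let $O_\ell$ be independent uniformly random isometries from $\mathbb R^{p_\ell}$ onto $\operatorname{col}(P_\ell)$. Put $O=[O_1,\dots,O_L]$. Let $X=DO^T$, where the rectangular diagonal matrix $D$ lists the required singular values bin by bin, with the zero bin last. Let $B^*=\sqrt\lambda\,[B,0]$. Then $X\in\mathcal X_p(\nu)$ and $B^*\in\mathcal S(q,r)$.

Products with $O$ and $O^T$ can be simulated exactly by $O(1)$ $\mathsf P$-queries each. Given its values on a subspace, $O_\ell$ is a uniform isometry between the remaining orthogonal complements. A new image is sampled by querying a fresh Gaussian vector $g$, projecting $P_\ell g$ away from the known images, and normalizing. To compute $O_\ell^Tv=O_\ell^TP_\ell v$, query $v$ and give the new component of $P_\ell v$ a uniformly random preimage of the same length. Every query to $X$ reduces to at most two such products.

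The response can also be simulated. By (A.2), a row of $O^TY^\circ$ in positive bin $\ell$ observes the matching row of $\sqrt\lambda\,O^TB$ with gain $x_\ell$ and unit noise. If the required singular value is $d\le x_\ell$, multiply the row by $d/x_\ell$ and add independent noise of variance $1-d^2/x_\ell^2$. Fill the remaining rows and columns with independent standard noise. The result has the law of $XB^*+E$ given $(X,B^*)$.

A first-order procedure thus becomes a procedure covered by Lemma A.3. Let $\tilde B$ be the first $r'$ columns of $\hat B/\sqrt\lambda$. Then

$$\|X\hat B-XB^*\|^2\ge(1+\epsilon)^{-2}\sum_{\text{positive bins}}\frac{\theta_\ell}{h_\ell}\|P_\ell(\tilde B-B)\|^2 .$$

Apply Lemma A.3, and bound the supremum over $(X,B^*)$ below by the average. ∎

*Proof of Theorem 1.* Write $\langle\cdot\rangle$ for averaging over the bins with weights $w_\ell$. Set

$$\rho=\big(\langle x^2\rangle/\langle x^{-2}\rangle\big)^{1/2},\qquad u_\ell=\tfrac12(1+x_\ell^2/\rho).$$

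Direct calculation gives

$$\langle u^2/x^2\rangle=\langle u/x^2\rangle,\qquad 2\langle u\rangle=1+\big(\langle x^2\rangle\langle x^{-2}\rangle\big)^{1/2}\ge\frac{1+\sqrt{\mathrm{VIF}(\nu)}}{1+\epsilon}.$$

For $\alpha=\epsilon/\max_\ell u_\ell$, choose

$$\theta_\ell=\alpha u_\ell,\qquad h_\ell=\frac{u_\ell/x_\ell^2}{\langle u/x^2\rangle},\qquad s_\ell=\frac{h_\ell\theta_\ell}{1-\theta_\ell}.$$

Then $\langle h\rangle=1$, the ratio $\theta_\ell/h_\ell$ is proportional to $x_\ell^2$, and $\alpha\le s\le\alpha/(1-\epsilon)$. None of these numbers depends on $q$.

Put $N=\lfloor q/2\rfloor$ and $r'=\lfloor2(1-2\epsilon)s^{-1}\log N\rfloor$. For large $A$ we have $\log N\le r'\le r$, and Lemma A.1 applies in dimension $r'$. Since $r'=O(\log q)$, it yields a $\delta(\Pi)$ smaller than any fixed negative power of $r'$ once $q$ is large. All hypotheses of Lemma A.4 then hold, and

$$\liminf_p\mathcal R_p(T_p)\ge(1+\epsilon)^{-2}(r'-1)\alpha\langle u\rangle\ge(1-C\epsilon)\big\{1+\sqrt{\mathrm{VIF}(\nu)}\big\}\log q .$$

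Replacing $\epsilon$ by $\epsilon/C$ completes the proof. ∎

*Proof of Theorem 2.* Take $r'=r$. In the positive bins, set $h_\ell=(rx_\ell)^{-2}$ and $s_\ell=h_\ell/\epsilon$, so that $\theta_\ell=1/(1+\epsilon)$. For large $r$, the two parameters of the zero bin can be chosen positive with $\sum w_\ell h_\ell=1$ and $s=1/r$.

Apply Lemma A.1 with its parameter $\epsilon$ equal to $1/4$ and with $N=r^{9000}$. This gives $R\le C\sqrt r$ and $\delta(\Pi)\le Cr^{-33}$, which is below $c_*^4R^{-60}/2$ for large $r$. The prior has at most $r^{9001}$ atoms, so we may take $C_0=9001$; we have not optimized this exponent. Lemma A.4 gives the lower bound $(1+\epsilon)^{-3}\beta(r-1)$. Adjusting $\epsilon$ and $A$ completes the proof. ∎

### A.5 Upper error bounds

Let $\gamma=N(0,I_m)$, and let $d_W$ be the quadratic Wasserstein distance. We use the inequality of Talagrand (1996): $d_W^2(\gamma',\gamma)\le2\,\mathrm{KL}(\gamma'\|\gamma)$ for every law $\gamma'$ on $\mathbb R^m$. Bounding an error by the distance from the noise to a subdifferential is a standard device; see Oymak and Hassibi (2016).

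*Proof of Theorem 3.* Put $M=\Sigma+\rho I$ and $\tilde E=M(B_{\rm ols}-B^*)$. The columns of $\tilde E$ are independent $N(0,\Omega)$ vectors. The optimality condition for (2) is $M(B_{\rm ols}-\hat B)\in\partial J(\hat B)$.

Let $D=\hat B-B^*$. For any $U\in\partial J(B^*)$, monotonicity of $\partial J$ gives

$$\|XD\|^2+\rho\|D\|^2\le\langle\tilde E-U,D\rangle\le\rho\|D\|^2+\frac{\|\tilde E-U\|^2}{4\rho}.$$

Since $\operatorname{tr}\Omega=2\rho p\{1+\sqrt{\mathrm{VIF}(X)}\}$, it suffices to prove

$$\mathbb E\operatorname{dist}^2(\tilde E,\partial J(B^*))\le2\log q\cdot\operatorname{tr}\Omega+o(p). \tag{A.10}$$

Write the rows of $\tilde E$ as $\omega_je_j$, so that $e_j\sim\gamma$. The weights $\hat\omega_j$ are bounded, independent of $(e_j,g_j)_{j\le p}$, and satisfy $\mathbb E(\hat\omega_j-\omega_j)^2=O(1/k)$. Replacing $\omega_j$ by $\hat\omega_j$ therefore changes $\tilde E$ by $o(\sqrt p)$ in $L^2$.

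Call a level set of $\hat\omega$ a *block*. Call the intersection of a block with a feature group of $B^*$ a *cell*. There are $O(k)=o(p)$ cells. Fix a permutation $\varpi$ attaining $J(B^*)$. For a cell $I$, let $\hat e_I$ and $\hat g_I$ be the empirical laws of $(e_j)_{j\in I}$ and $(g_{\varpi(j)})_{j\in I}$.

Rearranging $\varpi$ within cells preserves optimality, and every optimal permutation gives a subgradient. Hence

$$\operatorname{dist}^2\big((\hat\omega_je_j)_j,\ \partial J(B^*)\big)\le\sum_I\hat\omega_I^2\,|I|\,d_W^2(\hat e_I,\hat g_I). \tag{A.11}$$

Fix a block $F$, and let $\hat g_F$ be the empirical law of $(g_j)_{j\in F}$. It is the mixture of the $\hat g_I$, $I\subset F$, with weights $|I|/|F|$. Apply to each $\hat g_I$ the Markov kernel of an optimal coupling from $\hat g_F$ to $\gamma$. This produces laws $\gamma_I$ with

$$\sum_{I\subset F}\frac{|I|}{|F|}\gamma_I=\gamma,\qquad \sum_{I\subset F}|I|\,d_W^2(\hat g_I,\gamma_I)\le|F|\,d_W^2(\hat g_F,\gamma).$$

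In particular, $d\gamma_I/d\gamma\le|F|/|I|$. A block has at most $q$ cells, so Talagrand's inequality gives

$$\sum_{I\subset F}|I|\,d_W^2(\gamma_I,\gamma)\le2\sum_{I\subset F}|I|\log\frac{|F|}{|I|}\le2|F|\log q .$$

It remains to control the empirical laws. The correlation matrix of $\Omega$ has bounded spectral norm. By the Gaussian Poincaré inequality, the $\hat e_I$-average of a Lipschitz function, or of $\|\cdot\|^2$, has variance $O(1/|I|)$. Thus $d_W(\hat e_I,\gamma)\to0$ in probability as $|I|\to\infty$, uniformly over designs and index sets.

The bound $d_W^2(\hat e_I,\gamma)\le m+|I|^{-1}\sum_{j\in I}\|e_j\|^2$ supplies uniform integrability. So $\mathbb Ed_W^2(\hat e_I,\gamma)$ is at most $2m$ and tends to zero. The same holds for $\hat g_F$. Cells and blocks of bounded size contain only $o(p)$ features in total. Therefore

$$\mathbb E\sum_I|I|\,d_W^2(\hat e_I,\gamma)+\mathbb E\sum_F|F|\,d_W^2(\hat g_F,\gamma)=o(p).$$

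Apply the triangle inequality along $\hat e_I,\gamma,\gamma_I,\hat g_I$ in (A.11), followed by Minkowski's inequality. As $\mathbb E\sum_j\hat\omega_j^2=\operatorname{tr}\Omega+o(p)$, this proves (A.10).

For the iterate, optimality gives $\|B_{\rm ols}-\hat B\|^2\le\rho^{-2}\sum_j\hat\omega_j^2\|g_j\|^2$, which has expectation $O(p)$. Proximal gradient with step $1/\|M\|_2$ contracts by a factor bounded away from one. After $k\to\infty$ steps, its mean squared distance to $\hat B$ is $o(p)$.

Each step uses $m$ queries. The function $J$ is the support function of a linear image of the block-preserving doubly stochastic matrices. Its proximal map is computed by projecting onto a multiple of that polytope, which is a convex quadratic program. ∎

*Proof of Proposition 1.* Fix a finitely supported prior on $\mathcal S(q,r)$. Let $Y_t=\sqrt t\,XB+E$, and let $\mathrm{mmse}(t)$ be the Bayes risk for estimating $XB$ from $Y_t$. This function is nonincreasing, and Guo et al. (2005) proved that $\frac d{dt}I(B;Y_t)=\frac12\mathrm{mmse}(t)$.

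Let $\mathcal Q$ be the row partition of $B$. Its entropy is at most $p\log q$. Given $\mathcal Q$, least squares has risk at most $qm/t$. Write $I(B;Y_t)=I(\mathcal Q;Y_t)+I(B;Y_t\mid\mathcal Q)$, and apply the derivative identity both unconditionally and conditionally on $\mathcal Q$. This yields

$$\tfrac12\big(1-\tfrac1p\big)\mathrm{mmse}(1)\le I(B;Y_1)-I(B;Y_{1/p})\le p\log q+\tfrac12qm\log p .$$

Thus every such prior has Bayes risk at most the stated bound. By the minimax theorem, on any finite subset of $\mathcal S(q,r)$ some estimator meets that bound up to an arbitrary $\epsilon>0$.

Regard estimators of $XB$ as elements of $L^2$ under $B=0$. Those meeting a given risk bound at a given parameter form a convex set, which is closed by Fatou's lemma. The set for $B=0$ is bounded. Weak compactness and the finite intersection property give one estimator that meets the bound throughout $\mathcal S(q,r)$. ∎
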